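# A Short Proof of the Chen–Endriss Theorem on Preserving Argument Acceptability

Claude

*Autonomous unpublished manuscript*

**Abstract.** When finitely many agents merge their views on which arguments attack which others, an argument that is acceptable to each of them should remain acceptable. Chen and Endriss proved that, with at least four arguments and under each of Dung's four semantics, the only unanimous, grounded, neutral, and independent aggregation rules that guarantee this are the dictatorships. Their proof goes through a general ultrafilter theorem on graph aggregation. We give a direct proof, in which one construction with four attacks identifies the dictator. The construction has no cycles, so the impossibility persists when preservation is demanded only for acyclic frameworks.

## 1 Introduction

In Dung's theory of argumentation [5], a debate is a directed graph of arguments and attacks, and a *semantics* determines which arguments are acceptable. Participants who disagree about the attacks may nevertheless all find a certain argument acceptable. Can their graphs be merged in a way that always respects such agreement?

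Chen and Endriss [2] studied this question for a range of semantic properties. Our subject is their leading result [2, Theorem 1]: given at least four arguments, a unanimous, grounded, neutral, and independent rule preserves acceptability only if it always copies the graph of one fixed agent. They verify that acceptability has two meta-properties and then apply a theorem of Endriss and Grandi [6], which shows that the winning coalitions form an ultrafilter.

We prove the full theorem without these intermediate steps. We take a minimal winning coalition and one of its members, and build a profile in which the collective defence of an argument depends on the rule following that member. This shows at once that every coalition containing her wins and that every other coalition loses. No result from social choice theory is assumed. The same construction also shows what happens without neutrality and unanimity, and what happens with only three arguments.

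Sections 2 and 3 fix the terminology. Section 4 gives the proof, which is complete by the end of Section 4.1, followed by the two supplements. Section 5 compares it with earlier work, and Section 6 concludes.

## 2 Abstract Argumentation

Let $\mathit{Arg}$ be a finite set of *arguments*. An *attack* $A\rightharpoonup B$ is an ordered pair of distinct arguments, and an *attack-relation* is a set of attacks. Together with $\mathit{Arg}$, it forms an *argumentation framework*.

A set $\Delta\subseteq\mathit{Arg}$ *attacks* an argument if one of its members does, and *defends* an argument if it attacks all attackers of that argument. It is *conflict-free* if it attacks none of its own members, and *admissible* if, in addition, it defends all of them.

**Definition 1.** A set $\Delta\subseteq\mathit{Arg}$ is

- a **stable extension** if it is conflict-free and attacks every argument outside it;
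- a **preferred extension** if it is an inclusion-maximal admissible set;
- a **complete extension** if it is admissible and contains every argument it defends;
- the **grounded extension** if it is the least set that consists of exactly the arguments it defends.

An argument is **acceptable** under one of these four semantics if it lies in some extension of that kind.

Stable extensions are preferred, and extensions of all four kinds are complete. A finite acyclic framework has exactly one complete extension, which is grounded, preferred, and stable [5, Theorem 30]. Since this extension is stable, all four semantics obey the familiar recursion:

> **(R)** In an acyclic framework, an argument is acceptable if and only if none of its attackers is acceptable.

## 3 The Model

We use the model of [2]. Each agent in $N=\{1,\dots,n\}$ reports an attack-relation on $\mathit{Arg}$, and the list of reports is a *profile*. The *supporters* of an attack are the agents who report it. An *aggregation rule* $F$ assigns to every profile an attack-relation, called the *outcome*. It is a *dictatorship* if there is an agent whose report is the outcome in every profile.

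### 3.1 Axioms

**Definition 2.** An aggregation rule is

- **unanimous** if every attack supported by all agents is in the outcome;
- **grounded** if every attack in the outcome has a supporter;
- **neutral** if, in any profile, two attacks with the same supporters are both in the outcome or both outside it;
- **independent** if, for each attack, its set of supporters determines whether it is in the outcome.

Let $F$ be independent. A coalition $X\subseteq N$ is *winning for* an attack if that attack is in the outcome whenever its supporters are exactly $X$. An attack thus belongs to the outcome if and only if its set of supporters is winning for it.

If $F$ is also neutral, then $X$ is winning for all attacks or for none. To see this, let the members of $X$ report every attack and the other agents report nothing. In this case we simply speak of *winning coalitions*. We do not assume that supersets of winning coalitions are winning.

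### 3.2 Preservation of Acceptability

**Definition 3.** Fix a semantics. A rule **preserves argument acceptability** if, in every profile, each argument that is acceptable in all the reports is acceptable in the outcome.

## 4 Preservation Results

Unless stated otherwise, the semantics is any one of the four in Definition 1.

### 4.1 Acceptability of an Argument

We consider an argument $A$ with one possible attacker $B$ and two possible defenders $C$ and $D$, the second of which may also attack the first.

**Lemma 1.** *Let $A,B,C,D$ be distinct arguments. In an attack-relation contained in*
$$\{B\rightharpoonup A,\quad D\rightharpoonup B,\quad C\rightharpoonup B,\quad D\rightharpoonup C\},$$
*the argument $A$ is acceptable if and only if at least one of the following holds:*

- *(i) $B\rightharpoonup A$ is absent;*
- *(ii) $D\rightharpoonup B$ is present;*
- *(iii) $C\rightharpoonup B$ is present and $D\rightharpoonup C$ is absent.*

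*Proof.* All attacks run forward in the order $D,C,B,A$, so (R) applies. Thus $D$ is acceptable, and $C$ is acceptable exactly when $D\rightharpoonup C$ is absent. Hence $B$ is unacceptable exactly when (ii) or (iii) holds. Finally, $A$ is acceptable exactly when (i) holds or $B$ is unacceptable. $\square$

**Theorem 2** (Chen and Endriss). *Suppose $|\mathit{Arg}|\geq4$. If a unanimous, grounded, neutral, and independent rule preserves argument acceptability under the grounded, stable, preferred, or complete semantics, then it is a dictatorship.*

*Proof.* By unanimity $N$ is winning, so there is an inclusion-minimal winning coalition $M$. By groundedness $M$ is nonempty. Fix $i\in M$. Let $X$ be any coalition containing $i$, and let $Y$ be any coalition not containing $i$. Consider the profile in which only the following attacks are reported:

| Attack | $B\rightharpoonup A$ | $D\rightharpoonup B$ | $C\rightharpoonup B$ | $D\rightharpoonup C$ |
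|---|:-:|:-:|:-:|:-:|
| Supporters | $M$ | $M\setminus\{i\}$ | $X$ | $Y$ |

Agents outside $M$ satisfy (i), agents in $M\setminus\{i\}$ satisfy (ii), and agent $i$ satisfies (iii). So $A$ is acceptable in every report, and therefore in the outcome.

By groundedness, Lemma 1 applies to the outcome too. There (i) fails because $M$ is winning, and (ii) fails because $M$ is minimal. So (iii) holds, which says that $X$ is winning and $Y$ is not. As $X$ and $Y$ were arbitrary, the winning coalitions are exactly those containing $i$. The outcome is therefore always the report of $i$. $\square$

**Example 1.** For the majority rule with three agents, take $M=\{1,2\}$, $i=1$, $X=\{1\}$, and $Y=\emptyset$. Agents 1 and 2 defend $A$ in different ways, and only $B\rightharpoonup A$ survives. For the *nomination rule*, which returns the union of the reports, take $M=X=\{1\}$ and $Y=\{2\}$. The outcome is the path $D\rightharpoonup C\rightharpoonup B\rightharpoonup A$, in which agent 2 has defeated the defender chosen by agent 1. In both cases $A$ is lost. $\vartriangle$

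### 4.2 Dropping Neutrality and Unanimity

Without neutrality, the table gives information about particular attacks only. We recover the rest by changing the roles of the arguments.

**Theorem 3.** *Suppose $|\mathit{Arg}|\geq4$. If a grounded and independent rule preserves argument acceptability under one of the four semantics, then it is a dictatorship or its outcome is always empty.*

*Proof.* Suppose some outcome is nonempty. Choose $M$ minimal among the coalitions that are winning for at least one attack. By groundedness there is some $i\in M$. Call an attack *good* if $M$ is winning for it. Since $M\setminus\{i\}$ is winning for no attack, the profile in the proof of Theorem 2 shows:

> $(*)$ If $A,B,C,D$ are distinct and $B\rightharpoonup A$ is good, then every coalition containing $i$ is winning for $C\rightharpoonup B$, and no coalition omitting $i$ is winning for $D\rightharpoonup C$.

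In particular, if $B\rightharpoonup A$ is good, then so is $C\rightharpoonup B$ for every $C\notin\{A,B\}$.

Let $B\rightharpoonup A$ be good and let $D\notin\{A,B\}$. Choose a fourth argument $C$. Then $C\rightharpoonup B$, $A\rightharpoonup C$, and $D\rightharpoonup A$ are good in turn. So if one attack on an argument is good, all attacks on it are good. By the choice of $M$, this happens for some argument $A$. For every other argument $B$, the attack $B\rightharpoonup A$ is then good. Hence so is some attack on $B$, and hence so are all attacks on $B$.

Thus all attacks are good, and $(*)$ applies to any four distinct arguments. Each attack can take the role of $C\rightharpoonup B$ as well as that of $D\rightharpoonup C$, so its winning coalitions are exactly those containing $i$. $\square$

Both proofs use the semantics only through (R), and they invoke preservation only for profiles whose union is acyclic. Theorems 2 and 3 therefore remain true when preservation is required only for those profiles. They also hold for every notion of acceptability satisfying (R), such as membership in *all* extensions under one of the four semantics. For Theorem 2, it is enough to preserve the acceptability of one fixed argument.

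### 4.3 The Case of Three Arguments

An argument can also defend itself. Letting $A$ take over the role of $D$ gives the first half of the next result, which is proved in the appendix. Acceptability here means membership in some extension, as in Definition 1.

**Proposition 4.** *Suppose $|\mathit{Arg}|=3$ and $n\geq2$. Under the stable, preferred, or complete semantics, every unanimous, grounded, neutral, and independent rule that preserves argument acceptability is a dictatorship. Under the grounded semantics, the rule returning the intersection of the reports meets all these requirements and is not a dictatorship.*

The remark after Theorem 1 in [2], that the nomination rule preserves acceptability for up to three arguments, thus needs correction. Indeed, $A$ is acceptable in both $\{C\rightharpoonup B,\,B\rightharpoonup A\}$ and $\{A\rightharpoonup C\}$. Their union is a three-cycle, in which no argument is acceptable.

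## 5 Related Work

Chen and Endriss [2] prove Theorem 2 by showing that acceptability is *implicative* and *disjunctive*. They use two configurations, one of them built on an odd cycle. The theorem of Endriss and Grandi [6] then supplies three further steps: the winning coalitions are closed under intersection, every coalition or its complement wins, and an ultrafilter on a finite set is principal. The table in Section 4.1 replaces both configurations and all three steps. The general theorem, of course, applies to many other graph properties.

Our proof has two direct ancestors. Splitting one member off a minimal decisive coalition is Arrow's idea [1]. In their separate result on admissibility, Chen and Endriss [2, Theorem 3] refute quota rules with a profile that is, up to renaming, the case $X=\{i\}$, $Y=\emptyset$ of ours. The same three attacks form their disjunctive configuration. What we add is the attack between the two defenders, together with the observation that $X$ and $Y$ can be left free, so that the construction determines the entire rule.

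The journal version [3] of their paper covers six semantics. As we recall it, it also dispenses with neutrality, again by way of [6]. We were unable to consult its full text, and we claim no priority for removing that axiom or for covering further notions of acceptability. The propagation step in Theorem 3 is a contagion argument of the usual kind [1, 6]. Replacing unanimity by a trivial alternative in the conclusion follows Wilson [8].

Later work on bipolar argumentation, by Chen [4] and by Lauren, Belardinelli, and Toni [7], also proceeds through pairs of meta-properties. Lauren et al. already observe that nomination fails in their analogue of the three-argument case. However, the positive claim of their Theorem 4.7, read for frameworks without supports, conflicts with the first half of Proposition 4. For the intersection rule, the reports $\{B\rightharpoonup A,\,A\rightharpoonup B\}$ and $\{B\rightharpoonup A,\,C\rightharpoonup B\}$ are a counterexample to that claim.

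## 6 Conclusion

The acceptability theorem of Chen and Endriss follows from a minimal winning coalition and four attacks. The proof shows that the impossibility does not depend on cycles or on differences between the semantics. It arises because agents can defend the same argument in different ways, and one defence can undermine another. We have treated only this theorem. It would be interesting to know which of the other results obtained from meta-properties have equally direct proofs.

## Appendix: Remaining Proof

### Proof of Proposition 4

Let $\mathit{Arg}=\{A,B,C\}$, and consider first the stable, preferred, and complete semantics. Replacing $D$ by $A$ in Lemma 1 leaves four distinct attacks: $B\rightharpoonup A$, $A\rightharpoonup B$, $C\rightharpoonup B$, and $A\rightharpoonup C$. We check that the equivalence in the lemma survives.

- Under (i), the relation is acyclic and $A$ is unattacked, so $A$ lies in the stable extension.
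- Under (ii), the set $\{A\}$ is stable if $A\rightharpoonup C$ is present, and $\{A,C\}$ is stable otherwise.
- Under (iii), the set $\{A,C\}$ is stable.

In each case $A$ is acceptable under all three semantics. If all three conditions fail, then $B$ attacks $A$, and either $B$ is unattacked or its only attacker $C$ is attacked by $A$. So no admissible set contains $A$. The proof of Theorem 2 now applies unchanged.

Next, consider the grounded semantics. The intersection rule clearly satisfies the four axioms and, as $n\geq2$, is not a dictatorship. Suppose $A$ lies in every agent's grounded extension. If $A$ is unattacked in the outcome, we are done. Otherwise we may assume that every agent reports $B\rightharpoonup A$.

Fix an agent. Her grounded extension is nonempty, so some argument is unattacked, and all unattacked arguments belong to that extension. Since $A$ is attacked and $B$ conflicts with $A$, the only unattacked argument is $C$. By conflict-freeness, $C$ does not attack $A$. It must then attack $B$, since otherwise the grounded extension would be $\{C\}$.

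This holds for every agent. In the intersection, therefore, $C$ is unattacked and attacks $B$, the only attacker of $A$. Hence $A$ lies in the grounded extension of the outcome. $\square$
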